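\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Mechanisms for Open Bidding without a Seller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $n$ players has to allocate an object among its members, and all money that leaves the group is wasted. With sealed bids the resulting loss can be made exponentially small in $n$. We determine what is possible when all bids are public and the players must have dominant strategies, which in this setting are the obviously dominant ones. Valuations are arbitrary non-negative integers and bidding proceeds in discrete steps. The protocol may be drawn beforehand by a public lottery, but must never run a deficit.

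We show that the least worst-case fraction of the social welfare that is lost equals $2/(3n)$. It equals $1/n$ if the budget must balance, and $2/n$ if the allocation must be efficient. The last two values are attained by open versions of the Green-Laffont and Bailey-Cavallo mechanisms, and the first by a mixture of the two. If each player bids only once, the loss is at least $1/2$. Finally, we compute the optimal loss of efficient protocols in which up to $d$ players may bid simultaneously. For fixed $d\ge 3$ it is of order $n^{2-d}$, and for $d=n$ it is the sealed bid optimum of Guo, Conitzer and Moulin.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consider a group whose members jointly own an object and wish to hand it to the member who values it most. Payments are needed to make them report honestly. As there is no seller, whatever is not returned to the group is lost. How small can this loss be made?

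For sealed bids much is known. The mechanism of Green and Laffont \cite{GL79} excludes a random player and pays him the revenue of a Vickrey auction held among the others. It loses at most a fraction $1/n$ of the highest valuation. The Bailey-Cavallo mechanism \cite{Bai97,Cav06} allocates efficiently and loses at most $2/n$. It is one of several undominated Groves mechanisms, see \cite{GMAC13}.

Both bounds were later improved exponentially. Guo and Conitzer \cite{GC09} and Moulin \cite{Mou09} found the optimal efficient mechanism, which loses $(n-1)/(2^{n-1}-1)$. Inefficient mechanisms were studied in \cite{CNPGJ14,GC14}, and \cite{LMS17} obtained an exponentially small loss with an exactly balanced budget.

\subsection{Open bidding}

A group without a seller may also lack anybody who can keep the bids secret. Apt and Markakis \cite{AM08} studied \emph{sequential bidding}, in which each player announces one bid in public. They showed that in the Vickrey and Bailey-Cavallo mechanisms only the last player then has a dominant strategy, and they went on to use a weaker solution concept.

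We keep dominant strategies and vary the mechanism instead. In \emph{open bidding} the players move one at a time, as often as the protocol asks them to, and everybody sees every move. In such games a strategy is dominant exactly when it is obviously dominant in the sense of Li \cite{Li17}. Moreover, hiding moves does not help to achieve obvious dominance \cite{AG18,Mac20}. So we are also asking for the best obviously strategy-proof mechanism for a group without a seller.

Li characterized the obviously strategy-proof mechanisms for deterministic binary allocation as personal-clock auctions. Bounds for randomized mechanisms appear in \cite{RS25}; they concern the value of the allocation in multi-item auctions that make no payments to the bidders. The conflict between transparency and dominance is discussed in \cite{NS25}. We are not aware of earlier bounds on the welfare, net of payments, that open protocols with redistribution can guarantee.

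\subsection{Results}

Throughout, valuations range over all non-negative integers and bidding proceeds in discrete steps. The protocol may be selected by a public lottery before the bidding starts. Each protocol that can be drawn must have dominant strategies and be feasible, that is, run no deficit.

For a single object we find the least worst-case relative loss under each of three requirements.

\begin{center}
\begin{tabular}{l|c|l}
requirement & loss & optimal open protocol\\ \hline
feasible and efficient & $2/n$ & Bailey-Cavallo\\
budget balanced & $1/n$ & Green-Laffont\\
feasible & $2/(3n)$ & their mixture, with weights $\frac13,\frac23$
\end{tabular}
\end{center}

The last line is our main result. Publicity thus increases the loss exponentially, and the two classical mechanisms, which are far from optimal for sealed bids, become exactly optimal. The lower bounds allow lotteries over the allocation and do not assume individual rationality. The three optimal protocols are individually rational.

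The main step is to show that every feasible open protocol has $n-1$ `bad' pairs of players. When only such a pair values the object, and values it highly, either almost nothing is refunded or the higher valuation is not favoured. This reduces the problem to money burning with two players. For that problem Hartline and Roughgarden \cite[Section 4]{HR08} used exponentially distributed valuations and a mixture of the Vickrey auction with a lottery. We borrow both ideas.

We prove three further results.
\begin{itemize}
\item For $k$ identical units and unit demand, Bailey-Cavallo is essentially the best feasible and efficient open protocol on every input. Averaged over the permutations of any vector of valuations, no such protocol improves on its welfare by more than $2k$.
\item If each player bids only once, as in \cite{AM08}, the worst-case loss for a single object is at least $1/2$, for every $n$.
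\item For feasible and efficient single object protocols in which up to $d$ players may move simultaneously, we give a formula for the optimal loss. It shows that in this class an exponentially small loss requires a sealed round with $\Omega(n)$ participants.
\end{itemize}

Section \ref{sec:prelim} introduces the model and Section \ref{sec:clock} the optimal open protocols. The matching lower bounds are proved in Sections \ref{sec:eff} and \ref{sec:main}. Sections \ref{sec:once} and \ref{sec:sealed} treat sequential bidding and sealed rounds, and Section \ref{sec:final} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Protocols}

There are $n\ge2$ players and $k<n$ identical units. We have $k=1$ except in this section and the next two. Player $i$ wants one unit, and his valuation for it, or \textbf{type}, is $\theta_i\in\N=\{0,1,2,\dots\}$. We write $\theta^*_j$ for the $j$th largest entry of a vector $\theta$, and put $\theta^*_j=0$ if there are fewer than $j$ entries.

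An \textbf{outcome} is a pair $(q,t)$, where $q\in[0,1]^n$, $\sum_iq_i\le k$ and $t\in\mathbb{R}^n$. Player $i$ obtains a unit with probability $q_i$, receives the amount $t_i$, and has utility $\theta_iq_i+t_i$.

Bidding takes place on a rooted tree whose nodes have finite depth. At each inner node some players simultaneously choose actions, and the children of the node correspond to their joint actions. Every maximal path, finite or infinite, is called a \textbf{play} and is assigned an outcome. A strategy of a player selects an action at each node at which he moves. It is \textbf{dominant} for a type if it maximizes the utility of this type against all strategies of the other players.

A \textbf{protocol} is such a tree together with a dominant strategy for each type of each player. It has \textbf{width} $d$ if at most $d$ players move at each node, and it is \textbf{open} if it has width $1$.

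Each $\theta\in\N^n$ determines a play. We denote its outcome by $(q(\theta),t(\theta))$ and put
\[
u_i(\theta):=\theta_iq_i(\theta)+t_i(\theta),\qquad
r_i(\theta_{-i}):=u_i(0,\theta_{-i}),\qquad
R(\theta):=\sum_i r_i(\theta_{-i}).
\]
We call $r_i$ the \textbf{rebate} of player $i$. Neither of the types $z$ and $z+1$ gains by imitating the other, so
\begin{equation}\label{eq:ic}
q_i(z,\theta_{-i})\le u_i(z+1,\theta_{-i})-u_i(z,\theta_{-i})\le q_i(z+1,\theta_{-i}).
\end{equation}
In particular $q_i$ and $u_i$ are non-decreasing in $\theta_i$.

\subsection{Social welfare and loss}

Let $W(\theta):=\theta^*_1+\dots+\theta^*_k$. The \textbf{social welfare} is $SW(\theta):=\sum_iu_i(\theta)$ and the \textbf{loss} is $\Lambda(\theta):=W(\theta)-SW(\theta)$. A protocol is
\begin{itemize}
\item \textbf{feasible} if $\sum_it_i(\theta)\le0$ for all $\theta$,
\item \textbf{budget balanced} if $\sum_it_i(\theta)=0$ for all $\theta$,
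\item \textbf{efficient} if $\sum_i\theta_iq_i(\theta)=W(\theta)$ for all $\theta$.
\end{itemize}
In a feasible protocol $SW(\theta)\le\sum_i\theta_iq_i(\theta)$, and hence $\Lambda(\theta)\ge0$.

A \textbf{randomized protocol} is a probability distribution on protocols for which each $\Lambda(\theta)$ is measurable. It has one of the above properties if every protocol that can be drawn has it. Its \textbf{relative loss} is the infimum of all $L$ such that $\E\,\Lambda(\theta)\le L\,W(\theta)$ for all $\theta$.

\subsection{Useful lemmas}

The first lemma lets us forget about the public lottery in the lower bounds.

\begin{lemma}\label{lem:fatou}
Let $\mu_1,\mu_2,\dots$ be measures on $\N^n$ with $\int W\,d\mu_m\to\omega\in(0,\infty)$. Suppose that each protocol in some class of feasible protocols satisfies $\liminf_m\int\Lambda\,d\mu_m\ge\lambda$. Then every randomized protocol drawn from this class has relative loss at least $\lambda/\omega$.
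\end{lemma}

\begin{proof}
Suppose $\E\,\Lambda\le L\,W$. Since $\Lambda\ge0$, Fatou's lemma and Tonelli's theorem give $\lambda\le\liminf_m\int\E\,\Lambda\,d\mu_m\le L\omega$.
\end{proof}

For a node $v$ let $T_i(v)$ be the set of types of player $i$ whose strategies agree with the path to $v$, and let $T_{-i}(v):=\prod_{j\ne i}T_j(v)$. We only consider nodes for which all these sets are non-empty. Two types in $T_i(v)$ are \textbf{separated} at $v$ if they choose different actions there. Player $i$ is \textbf{silent} at $v$ if $T_i(v)=\N$. He \textbf{breaks silence} at $v$ if he is silent at $v$ and two of his types are separated there.

\begin{lemma}\label{lem:sep}
Suppose that types $a,b$ of player $i$ are separated at $v$. Let $\theta_{-i},\theta'_{-i}\in T_{-i}(v)$ induce the same actions at $v$. (This is automatic in an open protocol.) Then:
\begin{enumerate}
\item[(i)] $u_i(a,\theta_{-i})\ge u_i(b,\theta'_{-i})+(a-b)\,q_i(b,\theta'_{-i})$.
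\item[(ii)] If $a<b$ and $q_i(b,\theta'_{-i})=0$, then $q_i(a,\theta_{-i})=0$ and $u_i(a,\theta_{-i})=u_i(b,\theta'_{-i})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v'$ be the child of $v$ on the play of $(a,\theta_{-i})$. Let the other players follow the strategies of $\theta_{-i}$ in the subtree rooted at $v'$, and those of $\theta'_{-i}$ elsewhere. Against them the strategy of $a$ produces the play of $(a,\theta_{-i})$, and the strategy of $b$ produces the play of $(b,\theta'_{-i})$. The former strategy is dominant for $a$, which gives the inequality.

(ii) Applying (i) in both directions, we get
\[
u_i(a,\theta_{-i})\ge u_i(b,\theta'_{-i})\ge u_i(a,\theta_{-i})+(b-a)\,q_i(a,\theta_{-i}).\qedhere
\]
\end{proof}

For open protocols, part (i) is the obvious dominance condition of \cite{Li17}. The next lemma says that once a player has spoken, later bids can hardly affect his rebate. For deterministic allocations this phenomenon is already visible in Li's personal-clock auctions.

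\begin{lemma}\label{lem:lock}
Consider an open protocol.
\begin{enumerate}
\item[(i)] If types $p$ and $p+1$ of player $i$ are separated at $v$, then $u_i(p,\cdot)$ varies by at most $1$ on $T_{-i}(v)$.
\item[(ii)] If $i$ is not silent at $v$, then $r_i$ is bounded on $T_{-i}(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:sep}(i) and \eqref{eq:ic}, for all $\theta_{-i},\theta'_{-i}\in T_{-i}(v)$
\[
u_i(p,\theta_{-i})\ge u_i(p+1,\theta'_{-i})-1\ge u_i(p,\theta'_{-i})-1 .
\]

(ii) For some $p$, exactly one of $p$ and $p+1$ belongs to $T_i(v)$. These types were separated at an ancestor $v'$ of $v$, and $T_{-i}(v)\subseteq T_{-i}(v')$. By \eqref{eq:ic} we have $0\le u_i(p,\cdot)-r_i\le p$, so the claim follows from (i).
\end{proof}

\section{Clock protocols}\label{sec:clock}

Give each player a counter, initially $0$. To \emph{run the clock} on a set of active players means to repeat the following step while more than $k$ of them are active. Among the active players with the least counter, the one with the least index either leaves or raises his counter by one.

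The \emph{price} is the largest counter of a player who has left, or $0$ if nobody has. If the clock never stops, nothing is allocated and no money changes hands. The \emph{sincere} strategy of type $\theta_i$ raises the counter if and only if it is below $\theta_i$.

For each player $\ell$ we define two open protocols. Both start by running the clock on the players other than $\ell$. Suppose it stops at price $a$.
\begin{itemize}
\item $GL_\ell$: the $k$ active players win and pay $a$ each, and $\ell$ receives $ka$.
\item $BC_\ell$: player $\ell$ joins the $k$ active players and the clock is run again, without resetting any counter. When it stops, at a price $b\ge a$, the $k$ active players win and pay $b$ each. In addition $\ell$ receives $ka$.
\end{itemize}
Let $GL$ and $BC$ be the randomized protocols in which $\ell$ is drawn uniformly.

\begin{theorem}\label{thm:upper}
In $GL_\ell$ and $BC_\ell$ the sincere strategies are dominant and yield non-negative utility. Moreover:
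\begin{enumerate}
\item[(i)] $BC$ is feasible and efficient, with expected loss $\frac{k(k+1)}{n}(\theta^*_{k+1}-\theta^*_{k+2})$.
\item[(ii)] $GL$ is budget balanced, and for $k=1$ its expected loss is $\frac1n(\theta^*_1-\theta^*_2)$.
\item[(iii)] For $k=1$, running $BC$ with probability $\frac13$ and $GL$ with probability $\frac23$ gives expected loss $\frac{2}{3n}(\theta^*_1-\theta^*_3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only a player with the least counter is ever asked to move. This has two consequences.

First, whenever the clock stops, each active counter is at least the price. In the first run players leave at non-decreasing counters, so this is clear. In the second run exactly one player leaves. The remaining counters are at least his. They are also at least $a$, because either he is $\ell$ or his own counter is at least $a$.

Second, if a player raises his counter from $c$ and wins, then somebody leaves afterwards with a counter of at least $c$. So the winner pays at least $c$.

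Now fix strategies of the players other than $i$. Consider the first node at which some strategy of $i$ departs from the sincere one. Put $r:=ka$ if $i=\ell$, and $r:=0$ otherwise. This number is already determined at that node.

Sincere play yields at least $r$. Indeed, $i$ never pays more than $\theta_i$, and a second run in which $\ell$ is sincere is finite. The deviation either leaves or raises the counter from $\theta_i$, so it yields at most $r$. This proves the first claim.

Under sincere play the players leave at their types. So $a=(\theta_{-\ell})^*_{k+1}$ and $b=\theta^*_{k+1}$, and $BC_\ell$ is efficient. Its loss $k(b-a)$ equals $k(\theta^*_{k+1}-\theta^*_{k+2})$ if $\ell$ is one of the $k+1$ highest players, and $0$ otherwise. For $k=1$ the loss of $GL_\ell$ is $\theta^*_1-(\theta_{-\ell})^*_1$. Averaging over $\ell$ gives (i) and (ii), and (iii) follows from them.
\end{proof}

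The expected rebate of player $i$ in $BC$ is $\frac kn(\theta_{-i})^*_{k+1}$, which is the Bailey-Cavallo rebate.

\section{Efficient open protocols}\label{sec:eff}

Let $V(\theta):=k\theta^*_{k+1}$ be the revenue of the Vickrey auction. We first record the integer version of the fact that efficient mechanisms are Groves mechanisms.

\begin{lemma}\label{lem:groves}
In an efficient protocol of any width, $|\Lambda(\theta)-V(\theta)+R(\theta)|\le k$ for all $\theta$.
\end{lemma}

\begin{proof}
Let $\tau_i:=(\theta_{-i})^*_k$. By efficiency $q_i(z,\theta_{-i})$ is $0$ for $z<\tau_i$ and $1$ for $z>\tau_i$. So the increment of $u_i$ in \eqref{eq:ic} is $0$ for $z<\tau_i-1$ and $1$ for $z>\tau_i$. It lies in $[0,q_i(\tau_i,\theta_{-i})]$ for $z=\tau_i-1$, and in $[0,1]$ for $z=\tau_i$. Summing over $z<\theta_i$ gives
\[
|u_i(\theta)-r_i(\theta_{-i})-\max(\theta_i-\tau_i,0)|\le q_i(\theta).
\]
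Now sum over $i$ and use $\sum_i\max(\theta_i-\tau_i,0)=W(\theta)-V(\theta)$.
\end{proof}

For a permutation $\pi$ of the players, let $\theta^\pi$ be the correspondingly permuted vector.

\begin{theorem}\label{thm:bc}
In every feasible and efficient open protocol, for all $\theta$
\[
\frac1{n!}\sum_\pi\Lambda(\theta^\pi)\ \ge\ \frac{k(k+1)}{n}\,(\theta^*_{k+1}-\theta^*_{k+2})-2k .
\]
\end{theorem}

\begin{proof}
List the players in the order in which they break silence on the play of $\theta$. Append those who never do, by increasing index. Let $\ell$ be the last player on the list, and let $\theta^0:=(0,\theta_{-\ell})$. We claim that
\begin{equation}\label{eq:last}
\Lambda(\theta)\ge V(\theta)-V(\theta^0)-2k .
\end{equation}

\emph{Case 1:} $V(\theta)=0$. Then \eqref{eq:last} follows from $\Lambda(\theta)\ge0$.

\emph{Case 2:} $V(\theta)>0$. Then $\theta$ has at least $k+1$ positive entries. Against $\theta_{-i}$, each player $i$ loses with type $0$ and wins with a large type, so everybody breaks silence. Let $w$ be the node at which $\ell$ does. The play of $\theta^0$ also passes through $w$. Put $H:=\{h: q_h(\theta^0)>0\}$. By efficiency $\ell\notin H$ and $|H|\ge k$.

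We show by induction along the path to $w$ that $T_h(v)\supseteq\{\theta_h,\theta_h+1,\dots\}$ for all $h\in H$. Suppose this holds at a node $v\neq w$ of the path, and let $i$ move at $v$. At least $k$ players in $(H\cup\{\ell\})\setminus\{i\}$ have unbounded sets of types at $v$. So by efficiency
\begin{equation}\label{eq:lose}
\text{for each $b$ there is $\theta'_{-i}\in T_{-i}(v)$ with $q_i(b,\theta'_{-i})=0$.}
\end{equation}
If $i\in H$, then $q_i(\theta^0)>0$. So by Lemma \ref{lem:sep}(ii) type $\theta_i$ is not separated at $v$ from any larger type. This completes the induction.

Each $i\ne\ell$ breaks silence at some such node $v$, where type $0$ is separated from some type $b$. By \eqref{eq:lose} and Lemma \ref{lem:sep}(ii), $r_i$ is constant on $T_{-i}(v)$. Also, $r_\ell$ does not depend on $\theta_\ell$. Hence $R(\theta)=R(\theta^0)$. Lemma \ref{lem:groves} and $\Lambda(\theta^0)\ge0$ give $R(\theta^0)\le V(\theta^0)+k$. Applying the lemma once more, to $\theta$, yields \eqref{eq:last}.

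\smallskip
It remains to average. Write the entries of $\theta$ on $n$ distinct cards and deal them to the players. The $m$th player on the list is determined by the types of the first $m-1$, because no other type has influenced the play before he breaks silence. So a deal can be reconstructed from the sequence of its cards in the order of the list. The map from deals to sequences is therefore a bijection, and in a uniformly random deal the last card is uniformly random. The drop $V(\theta)-V(\theta^0)$ is $k(\theta^*_{k+1}-\theta^*_{k+2})$ for the $k+1$ highest cards and $0$ for the others. So the theorem follows from \eqref{eq:last}.
\end{proof}

The inequality is preserved by a public lottery. So under every prior that is invariant under permutations and has a finite mean, $BC$ maximizes the expected social welfare among feasible and efficient randomized open protocols, up to $2k$ smallest units of valuation.

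\begin{corollary}\label{cor:eff}
The least relative loss of a feasible and efficient randomized open protocol is $(k+1)/n$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}(i), since $k\theta^*_{k+1}\le W(\theta)$. For the lower bound, apply Theorem \ref{thm:bc} to a vector with $k+1$ entries equal to $m$ and the rest equal to $0$, and let $m\to\infty$.
\end{proof}

\section{Arbitrary open protocols}\label{sec:main}

From now on $k=1$. Without efficiency a protocol can exclude players, post prices, lower them or offer lotteries, and the previous argument breaks down. We therefore study its behaviour when two players have large types and all others have type $0$.

When two players $j$ and $\ell$ are fixed, we write $(x,y)$ for the vector in which $j$ has type $x$, $\ell$ has type $y$ and everybody else has type $0$. We call the pair $(j,\ell)$
\begin{itemize}
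\item \textbf{unrefunded} if there is a function $e(x)=o(x)$ such that $R(x,y)\le e(x)$ for all sufficiently large $x$ and all $y$,
\item \textbf{rigid} if for some $\beta\in[0,1]$, as $\min(x,y)\to\infty$,
\[
\limsup q_j(x,y)\le\beta\quad\text{and}\quad\limsup q_\ell(x,y)\le1-\beta .
\]
\end{itemize}
The set $\{j,\ell\}$ is a \textbf{bad pair} if, in one of its two orders, it is unrefunded or rigid.

\begin{lemma}\label{lem:rigid}
Consider an open protocol. Suppose that for infinitely many $p$ the types $p$ and $p+1$ of player $j$ are separated at a node $v$, which may depend on $p$, such that $\ell$ is silent at $v$ and $0\in T_i(v)$ for all $i\ne j$. Then $(j,\ell)$ is rigid.
\end{lemma}

\begin{proof}
For each such $p$, Lemma \ref{lem:lock}(i) gives $|u_j(p,y)-u_j(p,0)|\le1$ for all $y$. Let $\beta:=\lim_xq_j(x,0)$. Take two such numbers $p<p'$ and put
\[
s(y):=\frac{u_j(p',y)-u_j(p,y)}{p'-p}.
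\]
Then $|s(y)-s(0)|\le 2/(p'-p)$, and $q_j(p,y)\le s(y)\le q_j(p',y)$ by \eqref{eq:ic}. So for all $y$
\[
q_j(p,y)\le\beta+\frac2{p'-p},\qquad q_j(p',y)\ge q_j(p,0)-\frac2{p'-p}.
\]
Letting $p'\to\infty$ in the first inequality and using monotonicity, we get $q_j(x,y)\le\beta$ for all $x,y$. The right-hand side of the second inequality can be made arbitrarily close to $\beta$. So $q_j(x,y)\to\beta$ as $x\to\infty$, uniformly in $y$. Finally, $q_\ell\le1-q_j$.
\end{proof}

The following lemma is the key to the lower bounds.

\begin{lemma}\label{lem:bad}
Every feasible open protocol has at least $n-1$ bad pairs.
\end{lemma}

\begin{proof}
Call the play of $(0,\dots,0)$ the \emph{zero play}. List the players in the order in which they break silence on it, and append those who never do. We show that each player $j$ other than the last forms a bad pair with a later player. The resulting $n-1$ pairs are distinct.

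Define a path $Q$ from the root as follows. At a node of a player other than $j$, take the action of type $0$. At a node of $j$, take the action chosen by all but finitely many of his types, and stop if there is no such action. At each node $v$ of $Q$ the set $T_j(v)$ is cofinite, and $0\in T_i(v)$ for all $i\ne j$.

\smallskip
\emph{Case 1:} some player $\ell$ later than $j$ is silent at all nodes of $Q$.

If for infinitely many $p$ the types $p$ and $p+1$ of $j$ are separated at a node of $Q$, then $(j,\ell)$ is rigid by Lemma \ref{lem:rigid}. Otherwise let $X$ exceed all such $p$. By induction along $Q$, all types $x\ge X$ choose the same action at each node of $j$. So $Q$ is the play of $(x,y)$ for all $x\ge X$ and all $y$. The outcome is the same for all these vectors, and again $(j,\ell)$ is rigid.

\smallskip
\emph{Case 2:} all players later than $j$ break silence on $Q$.

Let $\ell$ be the last of them to do so, say at the node $w$. If $j$ were silent at $w$, then $w$ would lie on the zero play and $\ell$ would precede $j$ on the list. So $j$ has broken silence before $w$, necessarily at a node of the zero play. The players preceding him on the list did so even earlier. Hence $\ell$ is the only player who is silent at $w$.

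For all $x\in T_j(w)$ and all $y$, the play of $(x,y)$ passes through $w$. By Lemma \ref{lem:lock}(ii) the rebates of the players other than $\ell$ are bounded on these vectors. The rebate of $\ell$ does not depend on $y$. So there is a constant $C$ such that
\[
R(x,y)\le R(x,0)+C\qquad\text{for all $x\in T_j(w)$ and all $y$.}
\]
Feasibility at $(x,0)$ means that $R(x,0)+u_j(x,0)-u_j(0,0)\le x\,q_j(x,0)$. With $\beta:=\lim_xq_j(x,0)$, this and \eqref{eq:ic} give
\[
R(x,0)\le\sum_{z=0}^{x-1}\bigl(\beta-q_j(z,0)\bigr)=o(x).
\]
Since $T_j(w)$ is cofinite, $(j,\ell)$ is unrefunded.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For a single object, the least relative loss of a feasible randomized open protocol is $2/(3n)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(iii). For the lower bound fix a feasible open protocol. Let $x$ and $y$ be independent, with
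\[
\Pr[x=z]=\Pr[y=z]=(1-\gamma)\gamma^z,\qquad\gamma:=\frac m{m+1}.
\]
Then $\E x=\E y=m$ and $\E\min(x,y)=m^2/(2m+1)$, so $\E\max(x,y)=\frac32m+O(1)$.

We claim that every bad pair satisfies
\begin{equation}\label{eq:bad}
\E\,SW(x,y)\le m+o(m)\qquad(m\to\infty).
\end{equation}
For fixed $X$, the event $\min(x,y)<X$ contributes at most $2(X+m)X/(m+1)=O(1)$ to $\E(x+y)$. Since $SW(x,y)\le x+y$, we may disregard this event.

\smallskip
\emph{Case 1:} $(j,\ell)$ is rigid. For each $\epsilon>0$ and all sufficiently large $x,y$, feasibility gives $SW(x,y)\le(\beta+\epsilon)x+(1-\beta+\epsilon)y$. The right-hand side has expectation $(1+2\epsilon)m$.

\smallskip
\emph{Case 2:} $(j,\ell)$ is unrefunded. By \eqref{eq:ic}, for large $x$
\[
SW(x,y)\le e(x)+\sum_{z=1}^xq_j(z,y)+\sum_{z=1}^yq_\ell(x,z).
\]
The first term contributes $o(m)$. Since $\Pr[x\ge z]=(m+1)\Pr[x=z]$, the first sum has expectation at most $(m+1)\,\E q_j(x,y)$. Likewise the second has expectation at most $(m+1)\,\E q_\ell(x,y)$. As $q_j+q_\ell\le1$, this proves \eqref{eq:bad}.

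\smallskip
So a bad pair has expected loss at least $m/2-o(m)$. Give the types $x$ and $y$ to a uniformly random pair of players. By Lemma \ref{lem:bad} the pair is bad with probability at least $(n-1)/\binom n2=2/n$. The expected loss is therefore at least $m/n-o(m)$. Apply Lemma \ref{lem:fatou} to this distribution divided by $m$, with $\lambda=1/n$ and $\omega=3/2$.
\end{proof}

The optimal protocol sometimes burns money. The next result shows that this cannot be avoided.

\begin{theorem}\label{thm:bb}
For a single object, the least relative loss of a budget balanced randomized open protocol is $1/n$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(ii). Fix a budget balanced open protocol and an integer $c\ge2$. We claim that every bad pair satisfies
\begin{equation}\label{eq:swap}
q_j(cm,m)+q_\ell(m,cm)\le1+o(1)\qquad(m\to\infty).
\end{equation}
For a rigid pair this holds by definition. For an unrefunded pair put
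\begin{align*}
P_j(x,y)&:=x\,q_j(x,y)-u_j(x,y)+u_j(0,y),\\
P_\ell(x,y)&:=y\,q_\ell(x,y)-u_\ell(x,y)+u_\ell(x,0).
\end{align*}
Both are non-negative by \eqref{eq:ic}, and budget balance says that $P_j+P_\ell=R$. So $P_j(cm,m)$ and $P_\ell(m,cm)$ are $o(m)$. Again by \eqref{eq:ic},
\[
P_j(cm,m)\ge\sum_{z=1}^{cm}\bigl(q_j(cm,m)-q_j(z,m)\bigr)\ge m\bigl(q_j(cm,m)-q_j(m,m)\bigr).
\]
Hence $q_j(cm,m)\le q_j(m,m)+o(1)$. In the same way $q_\ell(m,cm)\le q_\ell(m,m)+o(1)$. Adding these inequalities proves \eqref{eq:swap}.

By feasibility $\Lambda(cm,m)\ge(c-1)m\,(1-q_j(cm,m))$, and similarly for $(m,cm)$. So \eqref{eq:swap} implies
\begin{equation}\label{eq:swaploss}
\Lambda(cm,m)+\Lambda(m,cm)\ge(c-1)m-o(m).
\end{equation}
Put mass $1/m$ on each of the $n(n-1)$ permutations of $(cm,m,0,\dots,0)$. By Lemma \ref{lem:bad}, Lemma \ref{lem:fatou} applies with $\lambda=(n-1)(c-1)$ and $\omega=n(n-1)c$. Now let $c\to\infty$.
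\end{proof}

\section{Comments on sequential bidding}\label{sec:once}

The protocols of Section \ref{sec:clock} ask the players to move repeatedly. If this is forbidden, as it is in \cite{AM08}, the loss does not even tend to $0$ as $n$ grows.

\begin{theorem}
For a single object, a feasible randomized open protocol in which each player moves at most once on each play has relative loss at least $1/2$.
\end{theorem}

\begin{proof}
Fix a protocol that can be drawn. Let $j$ precede $\ell$ on the list from the proof of Lemma \ref{lem:bad}. We show that $(j,\ell)$ is rigid.

If $j$ never breaks silence on the zero play, then neither does $\ell$, and the outcome at $(x,y)$ is constant. Otherwise $j$ makes his only move at a node $v$ of the zero play at which $\ell$ is silent. If $p$ and $p+1$ are separated at $v$ for infinitely many $p$, then Lemma \ref{lem:rigid} applies. If not, then for some $X$ the outcome at $(x,y)$ equals that at $(X,y)$ whenever $x\ge X$. The pair is then rigid with $1-\beta=\lim_yq_\ell(X,y)$.

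So \eqref{eq:swap}, and with it \eqref{eq:swaploss}, holds for every pair. Put mass $1/m$ on $(cm,m)$ and on $(m,cm)$ for one fixed pair. By Lemma \ref{lem:fatou} the relative loss is at least $(c-1)/(2c)$, for every $c$.
\end{proof}

\section{Sealed rounds}\label{sec:sealed}

Finally, we determine for efficient protocols how the loss falls as more players may bid simultaneously. Let
\[
B_s:=\sum_{\substack{2\le j\le s\\ j\text{ even}}}\binom nj,\qquad
L_d:=\max\left\{\frac{n-1}{B_d},\ \frac{d-2}{B_{d-1}}\right\}.
\]

\begin{theorem}\label{thm:sealed}
Let $3\le d\le n$. For a single object, the least relative loss of a feasible and efficient randomized protocol of width $d$ is $L_d$.
\end{theorem}

We have $L_3=2/n$, so by Corollary \ref{cor:eff} sealed rounds of two or three players give no advantage in the worst case. For fixed $d\ge3$ we have $L_d=\Theta(n^{2-d})$. At the other end, $L_n=(n-1)/(2^{n-1}-1)$ is the value found in \cite{GC09,Mou09}. Since $B_d=2^{o(n)}$ when $d=o(n)$, an exponentially small loss needs linear width.

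The proof uses alternating sums over cubes of type vectors, a standard tool for Groves mechanisms, see \cite{Wal80}. We write $[\,\cdot\,]$ for an indicator.

\begin{proof}[Proof of the upper bound]
For even $j$ with $2\le j\le d$ choose $\alpha_j,\beta_j\ge0$ such that $\alpha_j=0$ if $j=d$, and
\[
\sum_j\alpha_j=d-2,\qquad\sum_j\beta_j=n-d+1,\qquad\alpha_j+\beta_j\le L_d\binom nj .
\]
The $\alpha_j$ can be chosen because $L_dB_{d-1}\ge d-2$, and then the $\beta_j$ because $L_dB_d\ge n-1$.

Draw a uniformly random set $G$ of $d-1$ players. For a set $A$ of players of even size $j\ge2$ put
\[
K(A):=\begin{cases}
\alpha_j\big/\binom{d-1}{j}&\text{if }A\subseteq G,\\[1mm]
\beta_j\big/\bigl((n-d+1)\binom{d-1}{j-1}\bigr)&\text{if }|A\setminus G|=1.
\end{cases}
\]
Put $K(A):=0$ for all other sets, and let $F(A):=[\,|A|\ge2\,]-K(A)$.

Fix a set $A'$ disjoint from $G$. The sum $\sum_{S\subseteq G}(-1)^{|S|}[\,|A'\cup S|\ge2\,]$ equals $d-2$, $-1$ or $0$ according as $|A'|$ is $0$, $1$ or larger. The corresponding sum for $K$ has the same value. So in the multilinear polynomial representing $S\mapsto F(A'\cup S)$, the monomial containing all variables has coefficient $0$. Assign each other monomial to a member of $G$ whose variable it omits. Doing this for every $A'$ gives functions $\phi_i$ with
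\[
F(A)=\sum_{i\in G}\phi_i(A\setminus\{i\}).
\]
Here $\phi_i(\emptyset)=0$, because $F(\emptyset)=0$.

The protocol first runs the clock on the players outside $G$. Suppose it stops at price $a$. The remaining active player and the members of $G$ then simultaneously submit bids from $\N$, the former bidding at least $a$. Let $b$ be the vector consisting of these $d$ bids and the counters of the players who left, and let $A_z:=\{h:b_h>z\}$. The highest of the $d$ bidders, with ties broken by index, wins and pays $b^*_2$. Each $i\in G$ receives $\sum_{z\ge0}\phi_i(A_z\setminus\{i\})$.

The final round is a second price auction in which no rebate depends on its recipient's bid. So bidding one's type is optimal there. The players on the clock receive no rebate and never win below the price $a$, so the argument of Theorem \ref{thm:upper} applies to their earlier moves. Thus sincere play followed by a truthful bid is dominant, and it yields $b=\theta$ and an efficient allocation.

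Since $b^*_2=\sum_{z\ge0}[\,|A_z|\ge2\,]$, the money leaving the group is $\sum_{z\ge0}K(A_z)\ge0$. For a fixed set $A$ of even size $j$ with $2\le j\le d$, symmetry shows that the expectation of $K(A)$ over $G$ is $(\alpha_j+\beta_j)/\binom nj\le L_d$. For the other sets it is $0$. So the expected loss is at most $L_d\,\theta^*_2$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix a feasible and efficient protocol of width $d$. Call a node $v$ \emph{exposed} if for some player $h$ the set $T_h(v)$ is infinite and no two of its elements are separated at $v$. By raising the type of $h$ we can make any given type of another player lose, without changing any action at $v$. So by Lemma \ref{lem:sep}(ii) the following hold at an exposed node $v$.
\begin{itemize}
\item[(E1)] A type of player $i$ that is separated at $v$ from a larger type has $q_i=0$ against all of $T_{-i}(v)$.
\item[(E2)] If $i$ breaks silence at $v$, then on $T_{-i}(v)$ his rebate depends only on the actions of the other players at $v$.
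\end{itemize}

On the play of a vector with positive entries everybody breaks silence, by efficiency. Call the players who do so last the \emph{last group}, and the node at which they do so the \emph{critical node}. All nodes before the critical one are exposed.

\smallskip
\emph{Step 1: disjoint cubes.} Let $G_0$ and $w_0$ be the last group and the critical node of $(1,\dots,1)$. For $j\notin G_0$ let $G_j$ and $w_j$ be those of the vector in which $j$ has type $2$ and everybody else has type $1$. Player $j$ wins there, so by (E1) $T_j(w_j)$ contains all types from $2$ on.

The two plays coincide up to the node at which $j$ breaks silence, and the members of $G_0$ are still silent after that node. So $G_j$ consists of players who, on the play of $(1,\dots,1)$, break silence strictly after $j$. Consequently the families
\[
\mathcal C_0:=\{S:S\subseteq G_0\},\qquad\mathcal C_j:=\{\{j\}\cup S:S\subseteq G_j\}\quad(j\notin G_0)
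\]
are disjoint. Put $c(\mathcal C_0):=|G_0|-1$ and $c(\mathcal C_j):=1$. These numbers add up to $n-1$.

\smallskip
\emph{Step 2: the loss on a cube.} For $m\ge3$ let $\theta^A$ have the entry $m$ on $A$ and $1$ elsewhere. Fix one of the families $\mathcal C$, with last group $G$ and critical node $w$. For each $A\in\mathcal C$ the play of $\theta^A$ passes through $w$. So by (E2) the rebate of each $i\notin G$ is the same for all $A\in\mathcal C$ and all $m$. The rebate of $i\in G$ does not depend on whether $i\in A$. Hence $\sum_{A\in\mathcal C}(-1)^{|A|}R(\theta^A)=0$.

By Lemma \ref{lem:groves}, as $m\to\infty$,
\[
\Lambda(\theta^A)=m\,[\,|A|\ge2\,]-R(\theta^A)+O(1).
\]
Moreover $\sum_{A\in\mathcal C}(-1)^{|A|}[\,|A|\ge2\,]=c(\mathcal C)$. Since $\Lambda\ge0$ and $\theta^\emptyset$ does not depend on $m$, we obtain
\begin{equation}\label{eq:cube}
\sum_{\substack{A\in\mathcal C\\ |A|\ge2\text{ even}}}\Lambda(\theta^A)\ge c(\mathcal C)\,m-O(1).
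\end{equation}

\smallskip
\emph{Step 3: a full round.} We claim that if $|G|=d<n$, then \eqref{eq:cube} holds with the sum restricted to $|A|=2$.

In the vector defining $w$, replace the types of the members of $G$ by $0$. The play still passes through $w$, and some $h\notin G$ wins with positive probability. By (E1) the set $T_h(w)$ is infinite. Player $h$ does not move at $w$, because the $d$ members of $G$ do. So $w$ is exposed.

Each $i\in G$ wins with type $3$ against the other entries of the vector defining $w$. So by (E1) all his types from $3$ on choose the same action at $w$. By (E2), $R(\theta^A)$ is then independent of $m$ for $A\in\mathcal C$. Hence $\Lambda(\theta^A)=m-O(1)$ for each two-element set in $\mathcal C$. There are at least $c(\mathcal C)$ such sets, which proves the claim.

\smallskip
\emph{Step 4: summation.} By Step 3, for each family \eqref{eq:cube} holds using only sets of size at most $d$. Adding over all families gives a total loss of at least $(n-1)m-O(1)$ on the $B_d$ vectors $\theta^A$ with $|A|$ even and $2\le|A|\le d$. By Lemma \ref{lem:fatou} the relative loss is at least $(n-1)/B_d$. For $d=n$ this number equals $L_d$, because $B_{n-1}\ge B_n-1$ and $B_n\ge n-1$.

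Now let $d<n$. Then \eqref{eq:cube} holds for $\mathcal C_0$ using only sets of size at most $d-1$. If $|G_0|\ge d-1$, use $\mathcal C_0$ alone. Otherwise add the families $\mathcal C_j$ of those $d-1-|G_0|$ players $j\notin G_0$ who break silence latest on the play of $(1,\dots,1)$. By Step 1, all sets in these families consist of such players and members of $G_0$, so they have size at most $d-1$.

In both cases the total loss is at least $(d-2)m-O(1)$ on the $B_{d-1}$ vectors $\theta^A$ with $|A|$ even and $2\le|A|\le d-1$. So the relative loss is also at least $(d-2)/B_{d-1}$.
\end{proof}

\section{Final remarks}\label{sec:final}

The almost perfect redistribution known for sealed bids relies on rebates that depend on everybody else's bid. In open bidding a player's rebate is essentially settled when he first speaks. We found the exact cost of this restriction for a single object and showed that two classical mechanisms suffice to attain it.

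Our lower bounds also hold for real valuations and discrete steps, since such a protocol can be restricted to integer types. They do use the fact that valuations are unbounded. We do not know whether the optimal loss for types in $\{0,\dots,M\}$ tends to $2/(3n)$ as $M$ grows. Nor do we cover chance moves during the bidding with dominance required only in expectation.

Several exact values remain open. These include the optimal loss without efficiency, both for several units and for sealed rounds, and the optimal loss when each player bids once. We also have not determined whether the value in Theorem \ref{thm:sealed} can always be attained by an individually rational protocol.

\begin{thebibliography}{99}

\bibitem{AM08} K.~R. Apt and V. Markakis. Optimal strategies in sequential bidding. arXiv:0810.3182, 2008.

\bibitem{AG18} I. Ashlagi and Y.~A. Gonczarowski. Stable matching mechanisms are not obviously strategy-proof. \emph{Journal of Economic Theory} 177, 2018.

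\bibitem{Bai97} M.~J. Bailey. The demand revealing process: to distribute the surplus. \emph{Public Choice} 91, 1997.

\bibitem{Cav06} R. Cavallo. Optimal decision-making with minimal waste: strategyproof redistribution of VCG payments. In \emph{Proceedings of AAMAS}, 2006.

\bibitem{CNPGJ14} G. de Clippel, V. Naroditskiy, M. Polukarov, A. Greenwald and N.~R. Jennings. Destroy to save. \emph{Games and Economic Behavior} 86, 2014.

\bibitem{GL79} J.~R. Green and J.-J. Laffont. \emph{Incentives in Public Decision-Making}. North-Holland, 1979.

\bibitem{GC09} M. Guo and V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. \emph{Games and Economic Behavior} 67, 2009.

\bibitem{GC14} M. Guo and V. Conitzer. Better redistribution with inefficient allocation in multi-unit auctions. \emph{Artificial Intelligence} 216, 2014.

\bibitem{GMAC13} M. Guo, E. Markakis, K.~R. Apt and V. Conitzer. Undominated Groves mechanisms. \emph{Journal of Artificial Intelligence Research} 46, 2013.

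\bibitem{HR08} J.~D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In \emph{Proceedings of STOC}, 2008. arXiv:0804.2097.

\bibitem{Li17} S. Li. Obviously strategy-proof mechanisms. \emph{American Economic Review} 107, 2017.

\bibitem{LMS17} Y. Long, D. Mishra and T. Sharma. Balanced ranking mechanisms. \emph{Games and Economic Behavior} 105, 2017.

\bibitem{Mac20} A. Mackenzie. A revelation principle for obviously strategy-proof implementation. \emph{Games and Economic Behavior} 124, 2020.

\bibitem{Mou09} H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. \emph{Journal of Economic Theory} 144, 2009.

\bibitem{NS25} L. Nagel and R. Saitto. As-if dominant strategy mechanisms. Working paper, 2025.

\bibitem{RS25} S. Ron and D. Schoepflin. On the power of randomization for obviously strategy-proof mechanisms. arXiv:2502.11148, 2025.

\bibitem{Wal80} M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica} 48, 1980.

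\end{thebibliography}

\end{document}
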